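# Multi-layer Perceptrons Learn at Most Spectral Index Models in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

When the sample size $n$ is proportional to the dimension $p$, kernel methods and neural networks in the kernel regime are known to reduce to linear models. We determine the corresponding limit for networks that are free to learn features. The inputs are Gaussian with an arbitrary covariance, and the target is any function of bounded Sobolev norm. The learner is any rotation-equivariant algorithm, such as a fully connected network of any width and depth trained by gradient descent.

We show that no such learner outperforms a *spectral index model*. This is a function of the energies of the input in certain bands of the covariance spectrum, and of a limited number of directions in each band. For every covariance and all $n\gtrsim p$, an equivariant algorithm attains this bound, up to a factor $O(\log^2p)$ in the sample size. In the proportional regime with a regular spectrum there is no logarithmic loss. The learnable targets are then exactly those approximable by Lipschitz functions of boundedly many linear forms and spectral quadratic forms.

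## 1 Introduction

Sahraee-Ardakan, Emami, Pandit, Rangan and Fletcher (2022) studied inputs $x=\Sigma^{1/2}z$ with a general covariance and $n\asymp p$. They showed that a large class of kernel methods, including multi-layer perceptrons (MLPs) in the neural tangent regime, learn only linear functions. They read this as a limitation of the data model. They also observed that networks outside the kernel regime can do better on the same data. So how much can an MLP learn from such data when nothing is assumed about its width, depth or training regime?

We answer this question using only a symmetry that MLPs share with those kernel methods.

**Setting.** The samples $(x_i,y_i)$, $i\le n$, are independent copies of $(x,y)$.

- **A1 (Data).** $x=\Sigma^{1/2}z$ with $z\sim\mathcal N(0,I_p)$ and $\Sigma$ any positive definite matrix. We fix coordinates in which $\Sigma=\mathrm{diag}(\lambda_1,\dots,\lambda_p)$, and write $t_i=\log\lambda_i$.
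- **A2 (Labels).** The mutual information $I(x;y)$ is at most $\kappa$. The target is $f=\mathbb E[y\mid x]$.
- **A3 (Algorithm).** The possibly randomized algorithm $S\mapsto\hat f_S$ is *equivariant*. That is, for every data set $S$, point $x$ and orthogonal matrix $O$, the predictions $\hat f_{OS}(Ox)$ and $\hat f_S(x)$ have the same law. Here $O$ acts on the inputs in $S$.

A2 holds with $\kappa=\log k$ for $k$ classes, and with $\kappa=\frac12\log(1+\mathbb Ef^2/\sigma^2)$ for Gaussian label noise of variance $\sigma^2$.

A3 holds for any network that reads its input through a fully connected first layer with i.i.d. centered Gaussian initialization, and is trained by full-batch or stochastic gradient descent (Ng, 2004; Li et al., 2021). The loss, step sizes, momentum, weight decay, training time and later layers are arbitrary. A3 does not cover convolutional first layers or coordinatewise optimizers such as Adam.

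Under these assumptions we show that:

> *An MLP offers no gain over a function of spectral band energies and a limited number of directions.*

### 1.1 Summary of Contributions

1. First, we prove a non-asymptotic lower bound on the risk of every equivariant algorithm, for every $\Sigma$. A group of $m$ eigenvalues whose relative spread is well below $\sqrt{m/n}$ behaves like a single eigenspace. Its energy is granted for free, and each direction inside it costs order $m$ samples.
2. Second, we show that this accounting is tight for every $\Sigma$ and every target of bounded Sobolev norm, up to a factor $O(\log^2p)$ in the sample size.
3. Finally, for regular spectra we identify the class that replaces linear models in the proportional regime. A single algorithm, which knows neither $\Sigma$ nor $f$, learns this class.

The matching algorithms show what is statistically possible. We do not claim that they are computationally efficient, or that gradient descent matches them.

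### 1.2 Prior work

The linearity of kernel methods rests on El Karoui (2010). Polynomial barriers at larger sample sizes are due to Ghorbani et al. (2021) and Donhauser et al. (2021). These results concern fixed kernels. Feature learning can beat linear models at $n\asymp p$ (Ba et al., 2022), and spiked covariances can make suitable targets easier (Ghorbani et al., 2020; Mousavi-Hosseini et al., 2023).

The idea of proving lower bounds by rotating the problem goes back to Ng (2004). The work closest to ours is Li et al. (2021), who prove an $\Omega(p^2)$ sample bound for a particular quadratic threshold function on isotropic Gaussian data. Warmuth et al. (2024) and Ghosh et al. (2026) treat sparse linear targets. Abbe and Boix-Adserà (2022) characterize polynomial-time weak learning by noisy gradient descent on the sphere. Latourelle-Vigeant and Misiakiewicz (2026) use equivariance to study multi-index models with spherically symmetric inputs.

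Our subject is the case in which the input law does not share the symmetry of the algorithm. For a generic $\Sigma$, the only orthogonal maps that preserve it are sign changes. The unlabeled inputs then reveal a hidden rotation in part, and they can carry far more information about it than the labels do. The problem is to decide which part of the symmetry survives.

Our proofs borrow several ideas. Conditioning on a few coordinates to remove correlations is known as pinning (Montanari, 2008; Raghavendra and Tan, 2012). With a uniform prior and no pinned directions, our Proposition B.1 is close to Theorem 2.1 of Ellis et al. (2024). Our eigenvector estimate uses the resolvent method behind Ledoit and Péché (2011) and Knowles and Yin (2017), with an inversion argument in the style of Biane (1997). We prove it directly because we need it for arbitrary spectra.

## 2 Equivariant Methods Learn at Most Spectral Index Models

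We regard functions of $x$ as functions of $z$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for their Gaussian $L^2$ norm and inner product, and put
$$\|h\|_H^2=\|h\|^2+\|\nabla_zh\|^2 .$$
The excess test error of $\hat f$, or its *risk*, is $\mathbb E\|\hat f-f\|^2$. For vectors and tensors $|\cdot|$ is the Euclidean norm, and for matrices $\|\cdot\|$ is the operator norm. Constants $c,C$ are absolute unless a dependence is indicated.

Partition $\{1,\dots,p\}$ into *bands* $b$. A band has size $p_b$, coordinate subspace $E_b$, and width $d_b=\max_{i,j\in b}|t_i-t_j|$. The partition is **$N$-admissible** if
$$N d_b^2\le p_b\qquad\text{for every band } b. \tag{1}$$
For subspaces $V_b\subseteq E_b$ with direct sum $V$, define
$$\mathrm{cost}(V)=\sum_b p_b\dim V_b,\qquad h_V=\mathbb E\big[h\ \big|\ P_Vz,\ (|z_b|^2)_b\big]. \tag{2}$$
Here $P_V$ is the orthogonal projection onto $V$, and $z_b=P_{E_b}z$.

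A **spectral index model** is a function of $P_Vz$ and the band energies $|z_b|^2$. The best such approximation to $h$ is $h_V$. Finally, let
$$A_N(h)=\max_{N\text{-admissible partitions}}\ \ \inf_{\mathrm{cost}(V)\le N}\ \|h-h_V\|^2 . \tag{3}$$

**Theorem 2.1.** *Fix $N>0$, an $N$-admissible partition, and a function $h$ with $\|h\|_H<\infty$. There is a $V$ with $\mathrm{cost}(V)\le N$ that has the following property. For every $n$, label distribution and algorithm satisfying A1–A3, with $\delta=(n+n\kappa+p)/N$,*
$$\big|\mathbb E\langle\hat f,\,h-h_V\rangle\big|\le C\delta^{1/4}\,\|h\|_H\,(\mathbb E\|\hat f\|^2)^{1/2}, \tag{4}$$
$$\mathbb E\|\hat f-h\|^2\ge\|h-h_V\|^2-C\sqrt\delta\,\|h\|_H^2 . \tag{5}$$
*In particular,*
$$\mathbb E\|\hat f-f\|^2\ \ge\ A_N(f)-C\|f\|_H^2\sqrt{\frac{n+n\kappa+p}{N}} .$$

*Proof.* See Appendix C. ∎

**Remark 1.** The subspace $V$ does not depend on the algorithm. So (4) holds with the same $V$ at every step of training.

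**Remark 2.** The function $h$ need not be the target. By the triangle inequality, (5) also gives a bound for any target that is close in $L^2$ to a function of bounded Sobolev norm. This includes noise-stable classifiers.

**Remark 3.** For $\Sigma=I$ one can take a single band. A spectral index model is then a function of $|x|$ and $N/p$ linear forms. For other covariances, the bands split as $N$ grows. More energies become available, and directions become cheaper.

## 3 Optimality of Spectral Index Models

Our second result shows that (3) is the right quantity for each individual pair $(\Sigma,f)$.

**Theorem 3.1.** *For all $\varepsilon,K>0$ there is $C(\varepsilon,K)$ such that the following holds. Assume A1, $\|f\|_H^2\le K$, $\mathbb Ey^2\le K$ and $N\ge p$. If*
$$n\ge C(\varepsilon,K)\,\Lambda^2N,$$
*then some equivariant algorithm satisfies*
$$\mathbb E\|\hat f-f\|^2\le A_N(f)+\varepsilon .$$
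*The number $\Lambda=\Lambda(\Sigma,N)$ is defined in (17), and always satisfies $1\le\Lambda\le C\log(2p)$.*

*Proof.* See Appendix E. ∎

**Remark 4.** Let $R_n$ be the infimum of the risk over equivariant algorithms. Keep $K$ and $\kappa$ fixed. The two theorems give
$$A_{C_\varepsilon n}(f)-\varepsilon\ \le\ R_n\ \le\ A_{n/(C_\varepsilon\log^2 (2p))}(f)+\varepsilon\qquad\text{for } n\ge C_\varepsilon\, p\log^2(2p).$$
The constant $C_\varepsilon$ does not depend on $\Sigma$. In particular, there is no assumption on the condition number, the gaps or the decay of the spectrum.

**Remark 5.** The algorithm of Theorem 3.1 is designed for the given $\Sigma$ and $f$. It must still learn their orientation, because it is equivariant. Theorem 2.1 applies to such tailored algorithms as well.

## 4 The Proportional Regime

For $n\asymp p$ the answer can be stated without partitions. Consider a sequence of problems with $p\to\infty$. Suppose that the eigenvalues lie in $[1/K,K]$, and that $\|f\|_H^2$, $\mathbb Ey^2$ and $\kappa$ are at most $K$.

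Call the spectrum *regular* if there are $c_0>0$ and $\gamma<2$ with the following property. For each $u\in(0,1]$ and all large $p$, every $t_i$ has at least $c_0u^\gamma p$ of the $t_j$ within distance $u$. Examples include finitely many eigenvalues with proportional multiplicities, and the quantiles of a uniform or Marchenko–Pastur density bounded away from the origin.

For a function $\psi$, define the spectral quadratic form
$$Q_\psi(x)=p^{-1/2}\big(x^{\mathsf T}\psi(\Sigma)x-\mathrm{tr}\,\Sigma\psi(\Sigma)\big).$$
Let $\mathcal C_k$ be the class of functions
$$F\big(v_1^{\mathsf T}x,\dots,v_k^{\mathsf T}x,\ Q_{\psi_1}(x),\dots,Q_{\psi_k}(x)\big),$$
where $|v_l|\le1$, and $F$ and the $\psi_l$ are $k$-Lipschitz and bounded by $k$.

**Theorem 4.1.** *Assume A1, A2, the bounds above, and a regular spectrum. Let $\varepsilon>0$.*

*(a) For every $\alpha$ there is $k$ such that, for all large $p$, every equivariant algorithm with $n\le\alpha p$ has risk at least $\mathrm{dist}(f,\mathcal C_k)^2-\varepsilon$.*

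*(b) For every $k$ there are $\alpha$ and an equivariant algorithm, depending only on $(k,\varepsilon,K)$, whose risk with $n\ge\alpha p$ is at most $\mathrm{dist}(f,\mathcal C_k)^2+\varepsilon$.*

*Proof.* See Appendix F. ∎

**Remark 6.** The quadratic forms cannot be omitted. Let $\Sigma$ have eigenvalues $1$ and $2$ on bands $b_1,b_2$ of size $p/2$, and take
$$f=p^{-1/2}\big(2|z_{b_1}|^2-|z_{b_2}|^2-p/2\big).$$
By the central limit theorem, $f$ is asymptotically independent of the standardized norm of $x$ and any fixed number of linear forms. By part (b), it is nevertheless learnable from $O(p)$ samples.

## 5 Sketch of Proofs

### 5.1 The lower bound

We rotate each band by a random matrix $U_b$ that fixes $V_b$. By A3 this does not change the risk.

The unlabeled inputs can carry order $p_b^2$ nats about $U_b$, which is too much for a direct information count. However, under (1) this information is spread evenly over directions. Composing $U_b$ with one reflection changes the log-posterior by much less than $p_b$. We therefore absorb the inputs into the prior, and charge for the labels separately.

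The labels are handled by adaptive pinning. Suppose that a function of the rotated input is predictable. The Riesz transform on the sphere then produces a direction whose image under $U_b$ is predictable, once one other image has been revealed. Each such direction uses order $p_b$ nats. This is the origin of the cost in (2).

The law of the test point also depends on the rotation. We split the test point into a rotation-invariant part and a small remainder, and give the remainder to the learner as extra data.

### 5.2 The upper bound

We construct an admissible partition whose cuts avoid both clusters of eigenvalues and the coordinates that matter most for $f$. The sample eigenvectors can then be grouped so that they recover each band approximately, up to a rotation within the band.

A spectral index model depends on these rotations only through their restriction to $V$. There are $e^{O(N)}$ essentially different restrictions, and the labels select one.

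## 6 Examples

### 6.1 A Phase Diagram in Rank and Anisotropy

Let $t_i=\Delta i/p$ with $0<\Delta\le1$. Let $r$ divide $p$, and let $v_l$ be the normalized indicator vector of the residue class $l$ modulo $r$. Take
$$f=(6r)^{-1/2}\sum_{l\le r}\mathrm{He}_3(v_l^{\mathsf T}z),\qquad y=f+\mathcal N(0,1),\qquad n_*=\min\Big\{pr,\ \frac{p^{3/2}}{\Delta}\Big\}.$$
Here $\mathrm{He}_3(u)=u^3-3u$, so $\|f\|=1$ and $\|f\|_H=2$.

**Proposition 6.1.** *Suppose $n_*\ge Cp$. Every equivariant algorithm with $n\le cn_*$ has risk at least $1/2$. Some equivariant algorithm with $n\ge C_\varepsilon n_*$ has risk at most $\varepsilon$.*

*Proof.* Let $N=c'n_*$ with $c'$ small, and let $m=\min\{p,\lfloor p^2/(4N\Delta^2)\rfloor\}\ge1$. Consecutive bands with sizes in $[m,2m)$ are $N$-admissible.

Every spectral index model is invariant under $P_V-P_{V^\perp}$. Its third Hermite tensor is therefore orthogonal to $(V^\perp)^{\otimes3}$. The compression of $\sum_lv_lv_l^{\mathsf T}$ to $E_b$ has norm at most $(p_b+r)/p$. Hence
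$$\|f_V\|^2\le\frac3r\sum_l|P_Vv_l|^2\le\frac3r\sum_b\frac{p_b+r}{p}\dim V_b\le\frac{3N}{pr}+\frac{3N}{pm}\le\frac14 .$$
Theorem 2.1 gives the lower bound.

Conversely, every $N$-admissible band has $p_b\le2+p^2/(N\Delta^2)$. Taking $V_b=\mathrm{span}_l(P_{E_b}v_l)$ gives $f_V=f$ at cost at most $p\min\{r,\max_bp_b\}$. Thus $A_N(f)=0$ for $N=4n_*$.

It remains to check that $\Lambda\le C$, using the notation of Appendix E. If $\Delta^2<p/M$, then $\rho(t_i)\ge\sqrt{p/M}$, and the sum in (17) is at most $M$. Otherwise $\rho=\rho(t_i)\ge p/(4\Delta M)$, and the sum is at most $\rho^{-2}+\pi p/(\Delta\rho)\le CM$. Theorem 3.1 completes the proof. ∎

For $r=p$, an anisotropy $\Delta\gg p^{-1/2}$ already changes the order of the sample complexity. This happens even when $\|\Sigma-I\|\to0$.

### 6.2 Counterexample: Beyond Gaussian Features

The linearity of kernel methods holds for general independent entries of $z$. Theorem 2.1 has no such extension.

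Let $x$ be uniform on $\{\pm1\}^p$, and let $X$ be the design matrix of $2p$ samples. With probability tending to one, $X$ has full column rank. By Odlyzko (1988), with probability tending to one the only $\pm1$ vectors in its column span are its columns and their negatives.

An equivariant algorithm can therefore recover the coordinate axes as the solutions of $Xv\in\{\pm1\}^{2p}$. Only $2^pp!$ signed permutations remain. By (8) below, every bounded target with $\mathbb Ey^2=O(1)$ is then learnable from $O(p\log p)$ samples. For isotropic Gaussian inputs, order $p^2$ samples can be necessary.

## 7 Conclusions

Leaving the kernel regime enlarges what an MLP can learn from Gaussian data, but only up to spectral index models. In the proportional regime with a regular spectrum, these depend on a bounded number of scalar features. The caution of Sahraee-Ardakan et al. (2022) about this data model therefore extends, for Gaussian inputs, to networks of any width and depth.

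Three questions remain open: whether the logarithmic gap can be closed for all spectra, what the sharp law is for $n\ll p$, and which spectral index models gradient descent finds in polynomial time.

# Appendix

## A Preliminaries

**Averaging.** For a subspace $E$, let $O(E)$ be the group of orthogonal maps that fix $E^\perp$ pointwise. The map $h\mapsto h_V$ is the average over the group
$$G_V=\prod_bO(E_b\ominus V_b).$$
It is an orthogonal projection. It commutes with the decomposition by Hermite degree, and does not increase $\|\nabla h\|$.

**Noise.** Let $z,z'$ be jointly Gaussian standard vectors whose cross-covariance is diagonal with entries in $[e^{-d},1]$. Expanding in Hermite polynomials and using $1-e^{-kd}\le kd$ gives
$$|\mathbb E\,u(z)v(z')-\langle u,v\rangle|\le d\,\|\nabla u\|\|\nabla v\|,\qquad \mathbb E(u(z)-u(z'))^2\le2d\,\|\nabla u\|^2. \tag{6}$$

**Wick polynomials** (Janson, 1997). Here let $z'$ be an independent copy of $z$. A polynomial $u$ of degree at most $D$ can be written uniquely as
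$$u(z)=\mathbb E_{z'}\tilde u(z+\mathrm iz'),\qquad \tilde u(\zeta)=\sum_{k\le D}\langle T_k,\zeta^{\otimes k}\rangle,$$
with real symmetric tensors $T_k$. For any matrix $A$,
$$\|u\|^2=\sum_k k!\,|T_k|^2,\quad \|A\nabla u\|^2=\sum_k k\cdot k!\,|(A\otimes I)T_k|^2,\quad \mathbb E|\tilde u(z+\mathrm iz')|^2=\sum_k2^kk!\,|T_k|^2 .$$
Hypercontractivity gives $\mathbb Eu^4\le C^D\|u\|^4$.

For a matrix $W$, define $u^W(z)=\mathbb E_{z'}\tilde u(W(z+\mathrm iz'))$. Its tensors are $(W^{\mathsf T})^{\otimes k}T_k$. If $\|W\|,\|W'\|\le2$, it follows that
$$\begin{gathered}\langle u^W,v\rangle=\langle u,v^{W^{\mathsf T}}\rangle,\qquad \|u^W\|\le\max(1,\|W\|)^D\|u\|,\\ \|u^W-u^{W'}\|\le C_D\|(W-W')^{\mathsf T}\nabla u\|.\end{gathered} \tag{7}$$
The last bound is obtained by changing one tensor factor at a time.

**Gaussian matrices.** An $m\times q$ standard Gaussian matrix $Z$ satisfies
$$\mathbb E\|Z^{\mathsf T}Z-mI\|\le C(\sqrt{mq}+q).$$
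If $q\le m/16$, then $\|(Z^{\mathsf T}Z/m)^{-1}\|\le4$ outside an event of probability $e^{-cm}$ (Davidson and Szarek, 2001). In this range the inverse Wishart moment formula gives $\mathbb E\,\mathrm{tr}(Z^{\mathsf T}Z/m)^{-2}\le Cq$.

**Selection.** Let $\mathcal F$ be a finite family of functions bounded by $\Gamma$. The least-squares choice $\hat g\in\mathcal F$ on $m$ fresh samples satisfies
$$\mathbb E\|\hat g-f\|^2\le\min_{g\in\mathcal F}\|g-f\|^2+C\Gamma\big(\Gamma+(\mathbb Ey^2)^{1/2}\big)\sqrt{\frac{\log(2|\mathcal F|)}{m}}. \tag{8}$$
This follows from symmetrization and the finite-class Rademacher bound, applied to $g^2-2gy$.

## B Pinning a Random Rotation

Let $E$ have dimension $q\ge2$. For a subspace $A\subseteq E$, let $\Pi^A$ denote averaging over $O(E\ominus A)$.

Call a law on $O(E)$ **$\vartheta$-flat** if it has a Haar density $e^{-\Phi}$ with $|\Phi(RU)-\Phi(U)|\le\vartheta$ for all $U$ and all hyperplane reflections $R\in O(E)$.

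**Proposition B.1.** *Let $U$ have a $\vartheta$-flat law, and let $\mathcal D$ be an observation with $I(U;\mathcal D)\le\mathcal I$. Suppose that $u\in L^2$ and $\beta>0$ satisfy*
$$\|\Pi^Au\|^2\le\beta q\dim A\quad\text{for every subspace }A\subseteq E.$$
*Then*
$$\mathbb E\big\|\mathbb E[u\circ U\mid\mathcal D]\big\|^2\le6\sqrt{\beta\mathcal I}\,\|u\|+\frac{4\vartheta}q\|u\|^2 .$$

*Proof.* Put $\chi=\sqrt{\mathcal I/\beta}\,\|u\|/q$ and $k=\lfloor\chi\rfloor+1$.

Suppose first that $2k>q/2+1$. Then $k\ge2$, and $q<4k-2\le6\chi$. The hypothesis with $A=E$ gives $\|u\|^2\le\beta q^2\le6\sqrt{\beta\mathcal I}\,\|u\|$, which suffices. From now on assume $2k\le q/2+1$.

**Step 1: an information budget.** We will choose orthonormal *probes* $a_1,\dots,a_{2k}\in E$ adaptively, and reveal the *answers* $Ua_j$ one at a time. Each probe is a function of $\mathcal D$, the earlier answers and independent auxiliary randomness. Let $m_j$ be the conditional mean of $Ua_j$ given everything known just before it is revealed.

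Let $P$ be the true joint law. Let $Q$ be the law under which $U$ is independent of $\mathcal D$, with the same marginals and the same rules for choosing probes. Let $\mathcal I_j$ be the $P$-expectation of the relative entropy between the conditional laws of $Ua_j$ under $P$ and under $Q$. By data processing and the chain rule, $\sum_j\mathcal I_j\le\mathcal I$.

Under $Q$, given the past, $U$ has density proportional to $e^{-\Phi}$ on the coset determined by the earlier answers. The next answer lies on the unit sphere of a space of dimension $q-j+1\ge q/2$. Any two points of this sphere are exchanged by a reflection that fixes the earlier answers. By flatness, the conditional density of $Ua_j$ under $Q$, relative to the uniform law, is therefore at most $e^\vartheta$.

A uniform unit vector $\xi\in\mathbb R^s$ satisfies $\mathbb Ee^{v^{\mathsf T}\xi}\le e^{|v|^2/(2s)}$. So any law on the sphere with mean $m$ has relative entropy at least $s|m|^2/2$ with respect to the uniform law. Hence
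$$\frac q4\,\mathbb E|m_j|^2\le\mathcal I_j+\vartheta . \tag{9}$$

**Step 2: the Riesz transform.** Suppose $\dim(E\ominus A)\ge2$. Let $\theta(z)$ be the direction of the component of $z$ in $E\ominus A$. On $\ker\Pi^A$, define
$$\mathcal R_A=\nabla_\theta(-\Delta_\theta)^{-1/2},$$
where the spherical gradient and Laplacian act with the radius and all other coordinates fixed.

By Green's formula, $\mathcal R_A$ is an isometry into vector-valued $L^2$. The vector $\mathcal R_Ag(z)$ lies in $E\ominus A$ and is orthogonal to $\theta(z)$. For $U\in O(E)$ and $v\in\ker\Pi^{UA}$,
$$\mathcal R_A(v\circ U)(z)=U^{\mathsf T}(\mathcal R_{UA}v)(Uz).$$

**Step 3: choosing the probes.** Let $j\le2k-2$ be even, and let $\mathcal F_j$ be the information available after $j$ answers. Put
$$A=\mathrm{span}(a_1,\dots,a_j),\quad A'=UA,\quad v=u-\Pi^{A'}u,\quad g_j=\mathbb E[v\circ U\mid\mathcal F_j].$$
The function $(\Pi^{A'}u)\circ U=\Pi^A(u\circ U)$ depends on $U$ only through its restriction to $A$, so it is $\mathcal F_j$-measurable. Also $\Pi^Ag_j=0$. Therefore
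$$\|\mathbb E[u\circ U\mid\mathcal F_j]\|^2=\|\Pi^{A'}u\|^2+\|g_j\|^2\le\beta qj+\|g_j\|^2 . \tag{10}$$

If $g_j=0$, choose the next two probes by any fixed rule. Otherwise draw a point $\zeta$ with density $|\mathcal R_Ag_j|^2/\|g_j\|^2$ relative to Gaussian measure, and set
$$a_{j+1}=\theta(\zeta),\qquad a_{j+2}=\frac{\mathcal R_Ag_j(\zeta)}{|\mathcal R_Ag_j(\zeta)|}.$$
By Step 2, with $z$ an independent standard Gaussian vector,
$$\|g_j\|^2=\mathbb E\big[\langle v\circ U,g_j\rangle\mid\mathcal F_j\big]=\mathbb E\big[(\mathcal R_{A'}v)(Uz)^{\mathsf T}\,U\,\mathcal R_Ag_j(z)\ \big|\ \mathcal F_j\big].$$

The point $Uz$ is determined by $\mathcal F_j$, $z$ and $U\theta(z)$. We may therefore replace $U\mathcal R_Ag_j(z)$ by its conditional expectation given these three. By Cauchy–Schwarz and the choice of the law of $\zeta$,
$$\|g_j\|^2\le\|v\|\,\|g_j\|\,\big(\mathbb E[\,|m_{j+2}|^2\mid\mathcal F_j]\big)^{1/2}.$$
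Since $\|v\|\le\|u\|$, we obtain $\mathbb E\|g_j\|^2\le\|u\|^2\,\mathbb E|m_{j+2}|^2$.

**Step 4: conclusion.** Some even $j\le2k-2$ has $\mathcal I_{j+2}\le\mathcal I/k$. For this $j$, Jensen's inequality with (9) and (10) gives
$$\mathbb E\|\mathbb E[u\circ U\mid\mathcal D]\|^2\le2\beta q(k-1)+\frac{4\|u\|^2}q\Big(\frac{\mathcal I}k+\vartheta\Big).$$
The claim follows from $k-1\le\chi<k$. ∎

## C Proof of Theorem 2.1

Normalize $\|h\|_H=1$. If $\delta\ge1/4$, both claims hold for any $V$. We may thus assume $\delta<1/4$, and in particular $N\ge4p$.

### C.1 Choice of the subspaces

Let $\Pi_b^A$ denote averaging over $O(E_b\ominus A)$. Choose $V_b\subseteq E_b$ to minimize
$$\|h-\Pi_b^{V_b}h\|^2+4p_b\dim V_b/N .$$
A minimizer exists by compactness of the Grassmannians. Comparing with the zero subspace and using the Gaussian Poincaré inequality in $z_b$ gives $4p_b\dim V_b/N\le\|\nabla_{z_b}h\|^2$. So the total cost is at most $N/4$.

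Whenever $\dim V_b\ge p_b/2-1$, replace $V_b$ by $E_b$. The cost is then at most $N/2+2p\le N$. Write $\Pi_b=\Pi_b^{V_b}$.

Each band that was not replaced has $q_b:=p_b-\dim V_b\ge\max(2,p_b/2)$. By minimality, it satisfies
$$\|\Pi_b^{V_b\oplus A}h-\Pi_bh\|^2\le\frac8N\,q_b\dim A\qquad\text{for all }A\subseteq E_b\ominus V_b . \tag{11}$$

### C.2 The rotated experiment

Let $d=\sqrt{p/N}\le\sqrt\delta\le1/2$. By (1), every band has $d_b\le d$. Let $\bar\Sigma$ act on $E_b$ as the scalar $e^{-d}\min_{i\in b}\lambda_i$. Write the test point as
$$x=\bar\Sigma^{1/2}z'+\xi,\qquad z'\sim\mathcal N(0,I),\quad\xi\sim\mathcal N(0,\Sigma-\bar\Sigma),$$
with $z'$ and $\xi$ independent. Then (6) applies to $z=\Sigma^{-1/2}x$ and $z'$.

Let $U=(U_b)_b$ be Haar distributed on $G_V$, independently of everything else. Define
$$\tilde X=(U^{\mathsf T}x_i)_{i\le n},\qquad\tilde\xi=U^{\mathsf T}\xi,\qquad\tilde z=U^{\mathsf T}z',\qquad\mathcal D=(\tilde X,y_1,\dots,y_n,\tilde\xi).$$
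The vector $\tilde z$ is standard Gaussian and independent of $(U,\mathcal D)$.

Train the algorithm on the rotated sample, and let $\hat y$ be its prediction at $U^{\mathsf T}x=\bar\Sigma^{1/2}\tilde z+\tilde\xi$. Then $\hat y$ is a function of $(\mathcal D,\tilde z)$ and independent randomness. By A3, $(\hat y,z)$ has the same law as $(\hat f(x),z)$.

**The inputs give a flat prior.** Given $\tilde X$, the $U_b$ are independent. Their Haar densities are proportional to
$$\exp\big(-\tfrac12\mathrm{tr}(\Sigma_b^{-1}U_bS_bU_b^{\mathsf T})\big),\qquad S_b=\sum_i\tilde x_{i,b}\tilde x_{i,b}^{\mathsf T}.$$
Let $\lambda=\max_{i\in b}\lambda_i$. For a reflection $R$, the matrix $R\Sigma_b^{-1}R-\Sigma_b^{-1}$ has trace zero and rank at most two. Its norm is at most $2\|\Sigma_b^{-1}-\lambda^{-1}I\|\le4d_b/\lambda$.

The conditional law of $U_b$ is therefore $\vartheta_b$-flat with $\vartheta_b=4d_b\|S_b/\lambda-nI\|$. This norm is unchanged by the rotation. By Appendix A and (1),
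$$\mathbb E\vartheta_b\le Cd_b\big(\sqrt{np_b}+p_b+nd_b\big)\le Cp_b\sqrt\delta . \tag{12}$$

**The remaining information.** Given $(U,\tilde X)$, the labels and $\tilde\xi$ are independent. The expected relative entropy of each label with respect to the marginal law of $y$ is at most $\kappa$.

Within a band, the eigenvalues of $\Sigma-\bar\Sigma$ differ by a factor of at most $1+e^d\le3$. So the conditional law of $\tilde\xi$ has relative entropy at most $p$ with respect to a fixed Gaussian that is isotropic in each band.

Order the bands, and put $\mathcal I_b=I(U_b;\mathcal D\mid\tilde X,U_{<b})$. The chain rule gives
$$\sum_b\mathcal I_b=I(U;\mathcal D\mid\tilde X)\le n\kappa+p . \tag{13}$$

### C.3 Summing over bands

Decompose
$$h-h_V=\sum_bu_b,\qquad u_b=(1-\Pi_b)\prod_{b'>b}\Pi_{b'}\,h .$$
The projections defining the $u_b$ are mutually orthogonal and commute with $G_V$. Hence $g=\mathbb E[(h-h_V)\circ U\mid\mathcal D]$ satisfies
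$$\mathbb E\|g\|^2=\sum_b\mathbb E\|\mathbb E[u_b\circ U\mid\mathcal D]\|^2\le\sum_b\mathbb E\|\mathbb E[u_b\circ U_b\mid\mathcal D,U_{<b}]\|^2 .$$
The inequality uses Jensen's inequality, the invariance of $u_b$ under $U_{>b}$, and the fact that composition with $U_{<b}$ is an isometry.

Bands with $V_b=E_b$ have $u_b=0$. For the others, apply Proposition B.1 on $E_b\ominus V_b$, conditionally on $(\tilde X,U_{<b})$. Its hypothesis holds with $\beta=8/N$ by (11). Using (12), (13), concavity of the square root and $\sum_b\|u_b\|^2\le1$, we get
$$\mathbb E\|g\|^2\le C\sum_b\Big(\sqrt{\mathcal I_b/N}\,\|u_b\|+\sqrt\delta\,\|u_b\|^2\Big)\le C\sqrt\delta . \tag{14}$$

Now $\mathbb E[(h-h_V)(z')\mid\mathcal D,\tilde z]=g(\tilde z)$. By (6), replacing $z'$ by $z$ changes $h-h_V$ by at most $C\sqrt d$ in $L^2$. Cauchy–Schwarz and (14) then prove (4).

For (5), note that $h_V(z')=h_V(\tilde z)$ is known to the observer. Write
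$$\mathbb E[h(z)\mid\mathcal D,\tilde z]=h_V(z')+e .$$
By (6) and (14), $\mathbb Ee^2\le C\sqrt\delta$. By (6) again,
$$\mathbb E[h_V(z')\,e]=\mathbb E[h_V(z')h(z)]-\langle h_V,h\rangle\le d .$$
So the conditional mean has second moment at most $\|h_V\|^2+C\sqrt\delta$. It is the best predictor of $h(z)$ from $(\mathcal D,\tilde z)$. Therefore
$$\mathbb E(\hat y-h(z))^2\ge\|h\|^2-\|h_V\|^2-C\sqrt\delta,$$
which is (5). ∎

## D Localization of Sample Eigenvectors

Let $Z$ be an $n\times p$ standard Gaussian matrix with columns $Z_j$. Put $\hat C=Z^{\mathsf T}Z/n$ and $\hat\Sigma=\Sigma^{1/2}\hat C\Sigma^{1/2}$. Let $(\hat\lambda_k,\hat u_k)$ be the eigenpairs of $\hat\Sigma$ in increasing order, and let
$$\mu_j=\sum_k\hat u_k(j)^2\,\delta_{\hat\lambda_k}$$
be the spectral measure of the $j$th coordinate vector. For $w=\lambda+\mathrm i\eta$ with $\lambda,\eta>0$, define
$$\sigma(w)=\frac1n\bigg(\frac{|w|^2}{\eta^2}+\sum_j\frac{|\lambda_j+w|^2}{|\lambda_j-w|^2}\bigg).$$
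This quantity is nonincreasing in $\eta$ and is at least $p/n$.

**Proposition D.1.** *Let $\sigma\le c$. To each $w=\lambda+\mathrm i\eta$ with $\eta\le\lambda/8$ and $\sigma(w)\le\sigma$, one can assign a deterministic real number $a=a(w)$ such that:*

1. *$|a(w)-a(w')-\mathrm{Re}(w-w')|\le C\sqrt\sigma\,|w-w'|$ for any two such points.*
2. *For every $j$, $\ \mathbb E\mu_j([a-4\eta,a+4\eta])\le C\dfrac{\eta^2}{\lambda^2}\dfrac{|\lambda_j+w|^2}{|\lambda_j-w|^2}$.*
3. *If $\lambda_j=\lambda$, then $\mathbb E\mu_j([a-\eta,a+\eta])\ge1-C\sqrt\sigma$.*

*Proof.* Let $\mathbf K=Z\Sigma Z^{\mathsf T}/n$. For $\mathrm{Im}\,s>0$, define
$$R=(\mathbf K-s)^{-1},\qquad m=\mathbb E\,\mathrm{tr}R/n,\qquad\omega(s)=-1/m .$$
Let $R_j$ be the same resolvent with column $Z_j$ removed. Put $m_j=Z_j^{\mathsf T}R_jZ_j/n$ and $G_j=\int(t-s)^{-1}\,d\mu_j(t)$. The Schur complement formula, and the equality of the nonzero spectra of $\mathbf K$ and $\hat\Sigma$, give
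$$-sG_j=\frac1{1+\lambda_jm_j},\qquad m=-\frac{1-p/n}s+\frac1n\sum_j\mathbb EG_j . \tag{15}$$

**Step 1: an a priori bound.** In Steps 1–3 we allow any $\lambda,\eta>0$ with $\sigma(w)\le\sigma$. Suppose that $s=a+\mathrm i\eta'$ satisfies $\omega(s)=w$ and $\eta'>\eta/2$. Rescale so that $|w|=1$. Then $|m|=1$, $\mathrm{Im}\,m=\eta$ and $1/(n\eta^2)\le\sigma$. The inequality $|m|^2\le\mathrm{Im}\,m/\eta'$ gives $\eta'\le\eta$.

By Cauchy–Schwarz, the last term of (15) has modulus at most
$$(p/n)^{1/2}(\mathrm{Im}\,m/\eta')^{1/2}\le\sqrt{2\sigma}.$$
It follows that $|s-w|\le C\sqrt\sigma$.

**Step 2: fluctuations.** We claim that $\mathbb E|m_j-m|^2\le C/n$.

The rank-one bound $|\mathrm{tr}R-\mathrm{tr}R_j|\le1/\eta'$ gives $\mathbb E\,\mathrm{Im}\,m_j\le2\eta$ and $|\mathrm{tr}R-\mathrm{tr}R_j|^2/n^2\le C/n$. Next,
$$\mathbb E|m_j-\mathrm{tr}R_j/n|^2=\frac{2\,\mathbb E\,\mathrm{Im}\,\mathrm{tr}R_j}{n^2\eta'}\le\frac Cn .$$

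It remains to bound the variance of $\mathrm{tr}R$. We have $\nabla_{Z_j}\mathrm{tr}R=-2\lambda_jR^2Z_j/n$. We also have $Z\Sigma^2Z^{\mathsf T}/n\preceq\|\hat C^{-1}\|\mathbf K^2$ and $\|\mathbf KR\|\le C/\eta$. The Gaussian Poincaré inequality therefore gives
$$\mathrm{Var}(\mathrm{tr}R)\le\frac C{n\eta^2}\,\mathbb E\big[\|\hat C^{-1}\|\,\mathrm{tr}(RR^*)\big]\le\frac C{\eta^2}.$$
For the last step, use $\mathbb E\,\mathrm{tr}(RR^*)=n\eta/\eta'\le2n$ on the event $\|\hat C^{-1}\|\le4$. On its complement, use $\mathrm{tr}(RR^*)\le Cn^2$, Cauchy–Schwarz and Appendix A. Dividing by $n^2$ proves the claim.

**Step 3: improving the bound.** By (15),
$$\mathrm{Im}(sG_j)=\int\frac{t\eta'}{|t-s|^2}\,d\mu_j(t)=\frac{\lambda_j\,\mathrm{Im}\,m_j}{|1+\lambda_jm_j|^2}.$$
Note that $|1+\lambda_jm|=|\lambda_j-w|$. Consider the event $\lambda_j|m_j-m|\le|\lambda_j-w|/2$. On it, the last expression is at most $4\lambda_j\,\mathrm{Im}\,m_j/|\lambda_j-w|^2$.

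The complement has probability at most $C\lambda_j^2/(n|\lambda_j-w|^2)$, and we always have $|sG_j|\le C/\eta$. Since $1/(n\eta)\le\eta$,
$$\mathbb E\,\mathrm{Im}(sG_j)\le C\eta\,\frac{|\lambda_j+w|^2}{|\lambda_j-w|^2}. \tag{16}$$
Summing over $j$ in (15) gives
$$a\eta-\eta'\lambda=\mathrm{Im}(sm)\le C\sigma\eta .$$
If $\lambda\ge1/2$, this and $|a-\lambda|\le C\sqrt\sigma$ imply $\eta'\ge(1-C\sqrt\sigma)\eta$. If $\lambda<1/2$, then $\eta>1/2$, and the same bound follows from Step 1.

**Step 4: existence of $s$.** The function $m$ is the Stieltjes transform of a probability measure with finite variance. Its negative reciprocal therefore has the form
$$\omega(s)=s-c_1+\int\frac{d\tau(t)}{t-s},$$
with $c_1$ real and $\tau$ a finite positive measure (Maassen, 1992).

Consider the set of heights $v\ge\eta$ for which $\omega(s)=\lambda+\mathrm iv$ has a solution with $\mathrm{Im}\,s>v/2$. It contains all large $v$, by Rouché's theorem. It is relatively open, because $\omega$ is an open map. It is closed, because Steps 1 and 3 keep the solutions locally bounded and force $\mathrm{Im}\,s\ge3v/4$. Hence it contains $\eta$. Take a corresponding solution $s$ and set $a(w)=\mathrm{Re}\,s$.

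**Step 5: the three claims.** At each such solution,
$$\int|t-s|^{-2}\,d\tau(t)=\eta/\eta'-1\le C\sqrt\sigma .$$
By Cauchy–Schwarz, two solutions satisfy $|(w-w')-(s-s')|\le C\sqrt\sigma\,|s-s'|$. This proves claim 1.

Return to the normalization $|w|=1$, with $\eta\le\lambda/8$. On $[a-4\eta,a+4\eta]$ we have $t\eta'/|t-s|^2\ge c/\eta$. So (16) proves claim 2.

If $\lambda_j=\lambda$, then $1+\lambda_jm=\mathrm i\eta/w$, and (15) gives
$$-sG_j\cdot\mathrm i\eta/w=1+\lambda_j(m_j-m)\,sG_j .$$
The last term has $L^1$ norm at most $C/(\sqrt n\,\eta)\le C\sqrt\sigma$. Moreover $s\eta/(w\eta')=1+O(\sqrt\sigma)$ and $|\eta'G_j|\le1$. Taking real parts yields
$$\mathbb E\int\frac{\eta'^2}{(t-a)^2+\eta'^2}\,d\mu_j(t)\ge1-C\sqrt\sigma .$$
The integrand is at most $1$ everywhere, and at most $1/2$ outside $[a-\eta,a+\eta]$. This proves claim 3. ∎

## E Proof of Theorem 3.1

By rescaling, assume $\|f\|_H\le1$. Put $M=3600N$, and let $L$ be a large integer to be chosen. Split the sample into three batches of equal size. In this appendix $n$ denotes the batch size, and we assume $n\ge L^6\Lambda^2M$.

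### E.1 Constructing the bands

Let $\nu=\sum_i\delta_{t_i}$. Call a closed interval $J$ *dense* if $\nu(J)\ge M|J|^2$. Define
$$\begin{gathered}\rho(t)=\max\Big\{M^{-1/2},\ \sup_{J\text{ dense}}\big(|J|-\mathrm{dist}(t,J)\big)\Big\},\\ \Lambda=1+\max_i\frac1M\sum_j\frac1{(t_j-t_i)^2+\rho(t_i)^2}.\end{gathered} \tag{17}$$
The function $\rho$ is $1$-Lipschitz, and $M^{-1/2}\le\rho\le\sqrt{p/M}\le1/60$. Moreover,
$$\nu([t-u,t+u])\le4Mu^2\qquad\text{for }u\ge\rho(t), \tag{18}$$
since otherwise this interval would be dense and force $\rho(t)\ge2u$. Summing over dyadic shells gives
$$\Lambda\le C\sum_{k\ge0}\min(1,p\,4^{-k})\le C\log(2p).$$

**Cells.** Let $\phi(t)=\int_0^tds/\rho(s)$. For each integer $k$, divide $\phi^{-1}([k,k+\frac12))$ into $L$ pieces of equal $\phi$-length. One of these pieces carries at most a fraction $3/L$ of the mass of that interval, both for $\nu$ and for the measure $\sum_i\|\partial_if\|^2\delta_{t_i}$. Select such a piece and cut the line at its $\phi$-midpoint.

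Call $i$ *exceptional* if $t_i$ lies in a selected piece. Then
$$\sum_{i\text{ exceptional}}\|\partial_if\|^2\le3/L . \tag{19}$$

The cuts divide the line into *cells*, each of $\phi$-length between $1/2$ and $3/2$. The function $\log\rho$ is $1$-Lipschitz in the coordinate $\phi$. So a cell of length $\ell$ satisfies $c\rho(t)\le\ell\le3.5\rho(t)$ at each of its points $t$.

By (18), the two selected pieces at the ends of this cell contain at most $CM\ell^2/L$ of the $t_j$. Every other $t_j$ is at distance at least $c\ell/L$ from both ends.

**Bands.** For each $i$, take a longest dense interval $J$ with $\mathrm{dist}(t_i,J)\le4|J|$. One exists by compactness, and $|J|\ge M^{-1/2}$.

On the convex hull of $t_i$ and $J$ we have $\rho\le2|J|$. Otherwise there would be a dense $J'$ with $|J'|>2|J|$ and $\mathrm{dist}(t_i,J')\le5|J|+|J'|\le4|J'|$, contrary to the choice of $J$. Hence the union $I$ of the cells meeting this hull has length at most $20|J|$. It follows that $\nu(I)\ge9N|I|^2$.

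By the Vitali covering lemma, there is a disjoint subfamily $(I_b)$ of these unions such that each union lies in the threefold dilate of some $I_b$. Assign the cells of $I_b$ to $b$. Assign each other cell that contains an eigenvalue to some $b$ whose dilate contains it. The band $b$ consists of the indices in the cells assigned to $b$.

Since $d_b\le3|I_b|$ and $p_b\ge9N|I_b|^2$, this partition is $N$-admissible. For the same reason, the lengths of the cells assigned to $b$ satisfy
$$\sum\ell^2\le p_b/N . \tag{20}$$

### E.2 Recovering the bands

Form $\hat\Sigma$ from the first batch, and put $\theta=1/(L^2\Lambda)$. Fix a cell $\mathsf c$ of length $\ell$ that contains an eigenvalue. For $t\in\mathsf c$, let $w(t)=e^t(1+\mathrm i\theta\ell)$ and $\eta(t)=\theta\ell e^t$. Then
$$\frac{|\lambda_j+w(t)|^2}{|\lambda_j-w(t)|^2}\le1+\frac C{(t_j-t)^2+\theta^2\ell^2}.$$

Let $r_j=\mathrm{dist}(t_j,\mathsf c)$. By (18), at most $CM\ell^2$ indices have $r_j\le\ell$. By (17), $\sum_{r_j>\ell}r_j^{-2}\le C\Lambda M$. Hence
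$$\sigma(w(t))\le\frac{CM}{n\theta^2}\le\frac C{L^2},$$
and Proposition D.1 applies with $\sqrt\sigma=C/L$. Write $a(t)=a(w(t))$.

Let $\mathsf c^\circ$ consist of the points of $\mathsf c$ at distance at least $4\theta\ell$ from its ends. Define the *window*
$$\Omega_{\mathsf c}=\bigcup_{t\in\mathsf c^\circ}\big[a(t)-\eta(t),\ a(t)+\eta(t)\big].$$
For large $L$, the windows have three properties.

**(i) They are disjoint and ordered like the cells.** Let $t<t'$ lie in the trimmed parts of different cells. Then $e^{t'}-e^t\ge3(\eta(t)+\eta(t'))$. Claim 1 gives
$$a(t')-a(t)\ge(e^{t'}-e^t)/2>\eta(t)+\eta(t').$$

**(ii) They capture their own coordinates.** If $t_i\in\mathsf c$ and $i$ is not exceptional, then $t_i\in\mathsf c^\circ$. Claim 3 gives $\mathbb E\mu_i(\Omega_{\mathsf c})\ge1-C/L$.

**(iii) They capture little else.** Take a grid of spacing $\theta\ell$ in $\mathsf c^\circ$. By claim 1, the intervals $[a(t)-4\eta(t),a(t)+4\eta(t)]$ at the grid points cover $\Omega_{\mathsf c}$. Summing claim 2 over the grid gives, for $t_j\notin\mathsf c$,
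$$\mathbb E\mu_j(\Omega_{\mathsf c})\le C\theta\ell^2+C\min\{1,\ \theta\ell/r_j,\ \theta\ell^2/r_j^2\}.$$
Use the first entry of the minimum in the two selected end pieces, the second for the other indices with $r_j\le\ell$, and the third for the rest. This gives
$$\sum_{t_j\notin\mathsf c}\mathbb E\mu_j(\Omega_{\mathsf c})\le CM\ell^2\big(\theta+1/L+\theta L+\theta\Lambda\big)\le CM\ell^2/L .$$

**Grouping the eigenvectors.** Let $\mathcal S_b$ be the set of $k$ for which $\hat\lambda_k$ lies in a window of band $b$. The measure $\sum_j\mu_j$ counts the sample eigenvalues. So (iii) and (20) give
$$\mathbb E(|\mathcal S_b|-p_b)_+\le Cp_b/L .$$
If $|\mathcal S_b|>p_b$, replace $\mathcal S_b$ by a uniformly random subset of size $p_b$. Together with (ii), this shows that every non-exceptional $i\in b$ satisfies
$$\mathbb E\sum_{k\in\mathcal S_b}\hat u_k(i)^2\ge1-C/L . \tag{21}$$

Let $O$ be the orthogonal matrix whose rows are the $\hat u_k$, arranged by a fixed rule that places those with $k\in\mathcal S_b$ in rows indexed by $b$. By (i), the arrangement is determined by a subset of $\{1,\dots,p\}$ and a monotone map from it to the cells that contain eigenvalues. So it belongs to a deterministic list of at most $8^p$ arrangements.

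Almost surely all square minors of $O$ are nonzero, because $\hat\Sigma$ has a density. Write the polar decomposition of each diagonal block as $O_{bb}=B_bP_b$, with $B_b$ orthogonal and $0\prec P_b\preceq I$. Let $B=\bigoplus_bB_b$. For $i\in b$,
$$|O^{\mathsf T}Be_i-e_i|^2=2-2(P_b)_{ii}\le2-2(P_b^2)_{ii}\le2-2\sum_{k\in\mathcal S_b}\hat u_k(i)^2 . \tag{22}$$

**Whitening.** Put $Y=\hat\Sigma^{-1/2}\Sigma^{1/2}$ and $W=B^{\mathsf T}OY$. The event $\mathcal G=\{\|\hat C-I\|\le1/L\}$ has probability at least $1-C/L$.

We have $Y^{\mathsf T}Y=\hat C^{-1}$, and Jensen's inequality gives $Y_{ii}\ge\hat C_{ii}^{-1/2}$. Thus, on $\mathcal G$,
$$\|W\|^2\le1+2/L,\qquad|Ye_i-e_i|^2\le C/L .$$
Since $|We_i-e_i|=|Ye_i-O^{\mathsf T}Be_i|$, (21) and (22) give $\mathbb E[|We_i-e_i|^2;\mathcal G]\le C/L$ for non-exceptional $i$. For exceptional $i$ this expectation is at most $C$.

Multiplying the inputs by a diagonal sign matrix $S$ preserves their law, the sample eigenvalues and $\mathcal G$. It changes $W$ to $SWS$. Hence $\mathbb E[(W-I)^{\mathsf T}(W-I);\mathcal G]$ is diagonal. Let $f_D$ be the part of $f$ of Hermite degree at most $D$. By (19),
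$$\mathbb E\big[\|(W-I)\nabla f_D\|^2;\mathcal G\big]\le C/L . \tag{23}$$

### E.3 The estimator

For the partition just constructed, choose $V$ of cost at most $N$ with $\|f-f_V\|^2\le A_N(f)+1/D$. Put $h=(f_D)_V$. Then $\|f-h\|^2\le A_N(f)+2/D$.

By (7), $\langle h^W,f\rangle=\langle h,f_D^{W^{\mathsf T}}\rangle$, and $\|h^W\|^2\le\|h\|^2+C_D/L$ on $\mathcal G$. Expanding the square and using (7) and (23) gives
$$\mathbb E\big[\|f-h^W\|^2;\mathcal G\big]\le A_N(f)+2/D+C_DL^{-1/2}. \tag{24}$$

**A net for $B$.** By a volume bound in each band, there is a set $\mathcal B$ of at most $(3L)^N$ block-diagonal orthogonal matrices with the following property. For every $B$, some $B'\in\mathcal B$ has $\|(B-B')P_V\|\le1/L$.

The matrix $T=B'^{\mathsf T}B$ is then within $2/L$ of $P_V+P_{V^\perp}TP_{V^\perp}$. So it is within $4/L$ of the polar factor of that matrix, which lies in $G_V$. The tensors of $h$ are $G_V$-invariant. By (7), the matrix $W'=B'^{\mathsf T}OY$ therefore satisfies
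$$\|h^{W'}-h^W\|\le C_D/L\qquad\text{on }\mathcal G. \tag{25}$$

**Candidates.** Let $x'_1,\dots,x'_n$ be the inputs of the second batch. For every listed arrangement $O$ and every $B'\in\mathcal B$, form the function
$$x\mapsto\frac1n\sum_{l=1}^n\mathrm{Re}\,\tilde h\Big(B'^{\mathsf T}O\,\hat\Sigma^{-1/2}(x+\mathrm ix'_l)\Big),$$
and clip it to $[-\Gamma,\Gamma]$. The algorithm outputs the least-squares choice among these candidates on the third batch.

Give the sample eigenvectors independent uniform signs, and output $0$ if $\hat\Sigma$ is singular or has a repeated eigenvalue. The procedure uses the inputs only through their coordinates in the sample eigenbasis. It is therefore equivariant.

**Risk.** Condition on the first batch and on the pair $(O,B')$ found above. Before clipping, the corresponding candidate is an average of $n$ independent terms with mean $h^{W'}$. By Appendix A, its mean squared distance from $h^{W'}$ is at most $C_D/n$ on $\mathcal G$.

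Clipping increases the distance to $f$ by at most
$$\|(|f|-\Gamma)_+\|\le D^{-1/2}+C_D/\Gamma,$$
where we used hypercontractivity for $f_D$. The complement of $\mathcal G$ contributes at most $C(1+\Gamma)^2/L$ to the risk. There are at most $8^p(3L)^N$ candidates, so by (8) selection adds at most $C_{\Gamma,K}\sqrt{N\log L/n}$.

Choose $D$, then $\Gamma$, then $L$ sufficiently large in terms of $\varepsilon$ and $K$. With (24) and (25), the risk is at most $A_N(f)+\varepsilon$. ∎

## F Proof of Theorem 4.1

**Part (a).** Take $N=\alpha'p$, with $\alpha'$ so large that the error term of Theorem 2.1 is at most $\varepsilon/2$. Since $\gamma<2$, we can choose $u\in(0,1]$ such that
$$c':=c_0u^\gamma\ge64\alpha'u^2 .$$

Choose a maximal set of *centers* among the $t_i$ with mutual distances greater than $3u$. Between consecutive centers, place a cut within $u/2$ of their midpoint. For any integer $L$, the pigeonhole principle lets us choose the cut so that at most $p/L$ of the $t_i$ are at distance less than $u/(2L)$ from it.

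For large $p$, each resulting band has width at most $8u$ and size at least $c'p$. So the partition is $N$-admissible and has at most $1/c'$ bands. Theorem 2.1 supplies $V$ with $\dim V\le\alpha'/c'$ such that the risk is at least $\|f-f_V\|^2-\varepsilon/2$. It remains to approximate $f_V$ by a member of $\mathcal C_k$.

Truncating $f_V$ at degree $D$ has squared error at most $K/D$. The result is a $G_V$-invariant polynomial. It is therefore a polynomial of degree at most $D$ in orthonormal coordinates of $P_Vz$ and in the variables
$$\xi_b=\frac{|z_b|^2-|P_{V_b}z|^2-q_b}{\sqrt{2q_b}},\qquad q_b=p_b-\dim V_b .$$
These boundedly many variables are independent, and they converge with all moments to standard Gaussians. Hence the coefficients of the polynomial are bounded for large $p$, by a constant that does not depend on $L$. Clipping the arguments at a large constant gives a bounded Lipschitz function, at an arbitrarily small cost in $L^2$.

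Choose a Lipschitz $\psi_b$ such that $\lambda\psi_b(\lambda)$ lies in $[0,1]$ and equals the indicator of band $b$, except within logarithmic distance $u/(2L)$ of its cuts. Then
$$\big\|\xi_b-\sqrt{p/(2q_b)}\,Q_{\psi_b}\big\|^2\le\frac C{c'L}+o(1).$$
Substitute these forms for the $\xi_b$. The coordinates of $P_Vz$ are linear forms in $x$ with coefficient vectors of norm at most $\sqrt K$. Taking $L$ and then $k$ large proves (a).

**Part (b).** Use three batches of size $m=\lfloor n/3\rfloor$. Form $\hat\Sigma$ from the first. Let $\hat Q_\psi(x)$ be $p^{-1/2}x^{\mathsf T}\psi(\hat\Sigma)x$ minus its empirical mean on the second.

For a $k$-Lipschitz $\psi$ we have $\|\psi(\hat\Sigma)-\psi(\Sigma)\|_F\le k\|\hat\Sigma-\Sigma\|_F$. Also $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le2K^2p^2/m$. The variance formula for Gaussian quadratic forms then gives
$$\mathbb E\|\hat Q_\psi-Q_\psi\|^2\le C_{k,K}\,p/m .$$

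The arguments of $F$ have bounded second moments. By the Arzelà–Ascoli theorem, a bounded list of tuples $(F,\psi_1,\dots,\psi_k)$, together with a net of the unit ball for each $v_l$, approximates every member of $\mathcal C_k$ to any prescribed accuracy in $L^2$. This family has at most $\exp(C_{k,\varepsilon,K}\,p)$ members, and its parameters do not depend on $\Sigma$ or $f$.

Rotate the net of the ball by an independent Haar matrix, and replace each $Q_\psi$ by $\hat Q_\psi$. Output the least-squares choice on the third batch. This algorithm is equivariant. By (8), its risk is at most
$$\mathrm{dist}(f,\mathcal C_k)^2+\varepsilon/2+C_{k,\varepsilon,K}\sqrt{p/m}.$$
Taking $\alpha$ large proves (b). ∎
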